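# Integrable Costates in Multidimensional Control Problems with State Restrictions and Smooth, Strongly Convex Velocity Sets

Claude

*Autonomous unpublished manuscript*

Pontryagin's maximum principle is proved with a costate in $L^q$, $q>1$, for any number of independent variables and of states. We assume that the admissible gradients form a smooth, strongly convex body, that the data have locally Lipschitzian gradients, that the cost is convex up to a quadratic term in the state, and that a linearized Slater condition holds. Then every measure multiplier of the control restriction is an $L^q$-function, and it is determined by the multipliers of the state restrictions. If the control set is a polytope, an integrable costate need not exist.

Key words: *Maximum principle, multidimensional control problems, regularity of multipliers, transport density*

AMS subject classification: 49K20, 49N15, 49N60

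## 1. Introduction

Let $\Omega\subset\mathbf R^m$ be bounded and open, and let $U$ be a compact subset of a Euclidean space. This paper is about the problem

(P) Minimize $J(x,u)=\int_\Omega r(t,x(t),u(t))\,dt$

under the *state equation*

$$\nabla x(t)=g(t,x(t),u(t))\quad\text{a.e. on }\Omega,\tag{1a}$$

the *state restrictions*

$$f_i(t,x(t))\ge0\quad\text{on }\overline\Omega\quad(i=1,\dots,l),\tag{1b}$$

and the *control restriction* and *boundary condition*

$$u(t)\in U\ \text{ a.e. on }\Omega,\qquad x=b\ \text{ on }\partial\Omega.\tag{1c}$$

The state $x:\overline\Omega\to\mathbf R^n$ is Lipschitzian and the control $u$ is measurable. The functions $r$ and $g$ are continuous, and differentiable in the state variable $\xi$. An admissible pair is a *strong local minimum* if it is optimal among the admissible pairs whose states are uniformly close to $x$. For $y\in\mathbf R^{n\times m}$ put

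$$h(t,\xi,u,y)=y:g(t,\xi,u)-r(t,\xi,u),\qquad H(t,\xi,y)=\max_{u\in U}h(t,\xi,u,y),$$

where the colon is the scalar product of matrices.

S. Pickenhain and K. Tammer [13] derived sufficient conditions for a strong local minimum from the duality of R. Klötzler [10]. They start from a costate $p$ that satisfies the canonical equation and the maximum condition,

$$-\operatorname{div}p=h_\xi(t,x,u,p)+\sum_i f_{i,\xi}(t,x)\,\lambda_i,\tag{2}$$

$$h(t,x,u,p)=H(t,x,p).\tag{3}$$

For $m=1$, Pontryagin's theorem supplies a costate in the normal case. For $m\ge2$ the range of the gradient has infinite codimension, and the classical proof breaks down. It is then not clear whether *any* function $p$ satisfies (2) and (3) at an optimal pair.

We show that such a function exists, in $L^q$ with $q>1$, for all $m$ and $n$. The assumptions are (a) - (c) of Section 2. The sets $g(t,\xi,U)$ must be smooth, strongly convex bodies, and the data must be of class $C^{1,1}$. The cost must be convex in state and gradient up to a quadratic term in the state, and a linearized Slater condition must hold. The problem need not be convex, and $\partial\Omega$ is arbitrary. As for $m=1$, the $\lambda_i$ are measures. Continuity of $p$, which [13] presupposes, is not asserted.

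The general principles known for $m\ge2$ are approximate [11], or their multipliers are measures [14] or finitely additive set functions (see the survey [15]). Integrable costates are asserted in [17] for convex problems with a fixed convex body as control set. We do not use that result. By Examples 1 and 2, a statement of this kind needs conditions both on the body and on the dependence of the cost on $t$. Duality does not settle the question either: the absence of a gap is known for scalar states [2, 12], but a gap can occur for vector states [12].

For one state, multipliers that are functions are known in elastoplastic torsion [3] and in optimal transport [4, 6, 8]. Those proofs use transport rays, comparison principles or rotational symmetry. For systems the closest work is that of L. Beck, M. Bulíček, J. Málek and E. Süli [1]. They find integrable solutions of $-\operatorname{div}p=c$, $\nabla x=\mathcal D(p)$, for bounded, strictly monotone maps $\mathcal D$ of asymptotically radial structure. We take from them the idea of combining a weighted second order estimate with a truncation. Here no radial structure is needed, the restriction may be active and may depend on $(t,\xi)$, and all multipliers are treated, with an exponent above one. Our estimate (11) resembles one of L. C. Evans and D. Gomes for Mather measures [7]. The commutators follow R. J. DiPerna and P.-L. Lions [5], and the gain of integrability follows F. W. Gehring [9].

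## 2. A reduced problem and its multipliers

By $C^{1,1}$ we mean the functions on the whole space with a locally Lipschitzian gradient. $\mathrm{Lip}_0$ is the space of Lipschitzian maps $\overline\Omega\to\mathbf R^n$ that vanish on $\partial\Omega$. We fix an admissible state $x$, put $v=\nabla x$, and write $[t]$ for evaluation at $(t,x(t),v(t))$. The following is assumed in Sections 2 - 4.

**(a)** There is an $F\in C^{1,1}$, strongly convex in $w$ uniformly on bounded sets, such that for $t\in\overline\Omega$ and all $\xi$

$$g(t,\xi,U)=\{w\in\mathbf R^{n\times m}\mid F(t,\xi,w)\le0\},\qquad \min_wF(t,\xi,w)<0.$$

**(b)** The $f_i$ belong to $C^{1,1}$. There is an $\ell\in C^{1,1}$ with

$$\ell(t,\xi,w)=\min\{r(t,\xi,u)\mid u\in U,\ g(t,\xi,u)=w\}\quad\text{if }F(t,\xi,w)\le0.$$

On each bounded convex set, $\ell+C|\xi|^2$ is convex in $(\xi,w)$ for some $C$.

**(c)** Put $A\varphi=F_w[\cdot]:\nabla\varphi+F_\xi[\cdot]\cdot\varphi$. There are $z\in\mathrm{Lip}_0$ and $\delta>0$ with

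$$F[\cdot]+Az\le-\delta\ \text{ a.e.},\qquad f_i[\cdot]+f_{i,\xi}[\cdot]\cdot z\ge\delta\ \text{ on }\overline\Omega.$$

For instance, let all data be of class $C^{1,1}$, let $U$ be an ellipsoid, and let $u\mapsto g(t,\xi,u)$ be an affine bijection. Then (a) and (b) hold if $r$ is strongly convex in $u$ or independent of $u$. If $F$ is convex in $(\xi,w)$ and the $f_i$ are concave in $\xi$, then (c) follows from the usual Slater condition.

By Filippov's selection lemma, (P) is equivalent to

(R) Minimize $I(x)=\int_\Omega\ell(t,x,\nabla x)\,dt$ subject to $F(t,x,\nabla x)\le0$, (1b), and $x=b$ on $\partial\Omega$.

Up to and including Theorem 1 we deal only with (R). The set $U$ enters only through the local uniform boundedness of the sets $\{F(t,\xi,\cdot)\le0\}$. Put

$$I'\varphi=\int_\Omega\big(\ell_w[t]:\nabla\varphi+\ell_\xi[t]\cdot\varphi\big)dt,$$

$$\Gamma_i=\{t\mid f_i[t]=0\},\qquad \Sigma=\{(t,w)\mid t\in\Omega,\ F(t,x(t),w)=0\}.$$

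The set $\Sigma$ is bounded, and by (c) the $\Gamma_i$ are compact in $\Omega$. On $\Sigma$, derivatives of $F$ are taken at $(t,x(t),w)$.

We use a regularized distance $\rho\in C^\infty(\Omega)$ [16, Ch. VI, §2]. It is comparable with $\operatorname{dist}(\cdot,\partial\Omega)$ and satisfies $|\nabla^k\rho|\le C_k\rho^{1-k}$ for all $k$. After scaling, $\rho\le\frac12\operatorname{dist}(\cdot,\partial\Omega)$ and $|\nabla\rho|\le\frac12$.

Let $\chi_j=\zeta(j\rho)$, where $\zeta$ is smooth and nondecreasing, equals $0$ on $[0,1]$ and equals $1$ on $[2,\infty)$. Then

$$\chi_j\to1\quad\text{and}\quad\rho|\nabla\chi_j|\to0\qquad\text{pointwise and boundedly on }\Omega.\tag{4}$$

Every $\varphi\in\mathrm{Lip}_0$ is bounded by a multiple of $\rho$. So (4) allows us to pass from $\chi_j\varphi$ to $\varphi$ in integrals against finite measures.

**Definition 1:** A *multiplier* $(\mu,\lambda)$ consists of finite nonnegative measures $\mu$ on $\Sigma$ and $\lambda_i$ on $\Gamma_i$ such that

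$$I'\varphi+\int_\Sigma\big\{F_w:(\kappa w+\nabla\psi)+F_\xi\cdot\varphi\big\}\,d\mu=\sum_i\int f_{i,\xi}[t]\cdot\varphi\,d\lambda_i\tag{5}$$

for all $\varphi\in\mathrm{Lip}_0$ of the form $\varphi=\kappa x+\psi$ with $\kappa\in\mathbf R$ and $\psi\in C^1(\Omega)$.

The variable $w$ stands in for $\nabla x$, which need not exist on a null set charged by the multiplier.

**Assertion 1:** *If $x$ is a local minimizer of* (R) *in the Lipschitz norm, then a multiplier exists.*

**Proof:** Consider the set of all

$$\big(I'\varphi,\ F[\cdot]+A\varphi,\ (-f_i[\cdot]-f_{i,\xi}[\cdot]\cdot\varphi)_i\big),\qquad\varphi\in\mathrm{Lip}_0.$$

It is convex and misses the interior of the negative cone of $\mathbf R\times L^\infty(\Omega)\times C(\overline\Omega)^l$. Otherwise $x+\tau\varphi$ would be admissible and better than $x$ for small $\tau>0$.

Separation gives a nonzero, nonnegative functional $(\lambda_0,\hat\mu,\lambda)$ that is nonnegative on this set. Taking $\varphi=0$ shows that $\langle\hat\mu,F[\cdot]\rangle=0$ and that $\lambda_i$ is carried by $\Gamma_i$. Taking $\varphi=z$ shows that $\lambda_0>0$, so let $\lambda_0=1$. By linearity,

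$$I'\varphi+\langle\hat\mu,A\varphi\rangle=\sum_i\int f_{i,\xi}\cdot\varphi\,d\lambda_i\qquad(\varphi\in\mathrm{Lip}_0).$$

Define $\int\Psi\,d\mu=\langle\hat\mu,\Psi(\cdot,v(\cdot))\rangle$ for $\Psi\in C_c(\Omega\times\mathbf R^{n\times m})$. The measure $\mu$ is finite, and it is carried by $\Sigma$ because $\langle\hat\mu,|F[\cdot]|\rangle=0$. Insert $\chi_j\varphi$ in the last equation and use (4). This gives (5) ∎

## 3. Auxiliary results on difference quotients and truncated multipliers

From now on $c$ and $C$ are positive constants that depend only on the data, $x$, $z$ and $\delta$, and not on the multiplier. A constant $C_Q$ may also depend on the multiplier and on a compact set $Q\subset\Omega$. The mean value with respect to Lebesgue measure is written $\operatorname{avg}$.

For $0<\sigma\le1$ and small $\varepsilon>0$ let

$$W_\varepsilon(t,w)=\frac1\varepsilon\Big(\operatorname*{avg}_{|s-t|<\varepsilon}|v(s)-w|^2\Big)^{1/2},\qquad D_\sigma(t,w)=\rho(t)\,W_{\sigma\rho(t)}(t,w).$$

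For $|e|\le1$ the map $T_e(t)=t+\rho(t)e$ is a diffeomorphism of $\Omega$ onto itself. Put

$$x_\sigma=\operatorname*{avg}_{|e|<1}\,x\circ T_{\sigma e},\qquad y_\sigma=\frac{x-x_\sigma}{\sigma^2}\in\mathrm{Lip}_0.$$

The function $x_\sigma$ belongs to $C^1(\Omega)$. Since $\operatorname{avg}e=0$, we have for every matrix $w$

$$\nabla x_\sigma(t)=\operatorname{avg}v(T_{\sigma e}t)+\sigma\operatorname{avg}\big(v(T_{\sigma e}t)-w\big)e\otimes\nabla\rho(t).\tag{6}$$

The last term has norm at most $\sigma^2D_\sigma(t,w)$.

**Assertion 2:** *For $0<\sigma\le1$,*

$$\sigma^{-2}F_w:(w-\nabla x_\sigma)+F_\xi\cdot y_\sigma\ge cD_\sigma^2-C\quad\text{on }\Sigma,\tag{7}$$

$$f_{i,\xi}[\cdot]\cdot y_\sigma\le C\quad\text{on }\Gamma_i,\tag{8}$$

$$I'y_\sigma\ge-C,\tag{9}$$

$$|y_\sigma(t)|\le\rho(t)\int_0^1D_{\tau\sigma}(t,w)\,d\tau\quad\text{for all }t\in\Omega\text{ and all }w.\tag{10}$$

*Consequently every multiplier satisfies*

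$$\sup_{0<\sigma\le1}\int_\Sigma D_\sigma^2\,d\mu<\infty.\tag{11}$$

**Proof:** Let $(t,w)\in\Sigma$ and $s=T_{\sigma e}t$. Use strong convexity at $(s,x(s),w)$, then Taylor's formula at $(t,x(t),w)$ and Young's inequality. For almost all $e$ this gives

$$0\ge F[s]\ge F_t\cdot(s-t)+F_\xi\cdot(x(s)-x(t))+F_w:(v(s)-w)+c|v(s)-w|^2-C\sigma^2.$$

The first term on the right has mean zero in $e$. Averaging and using (6), we find that the left side of (7) is at least $cD_\sigma^2-CD_\sigma-C$. This proves (7).

For $t\in\Gamma_i$ we obtain (8) by averaging

$$0\le f_i[s]\le f_{i,t}[t]\cdot(s-t)+f_{i,\xi}[t]\cdot(x(s)-x(t))+C\sigma^2.$$

To prove (9), let $t=t(s,e)=T_e^{-1}s$, and let $E$ be the unit matrix. Then

$$I(x\circ T_e)=\int_\Omega\frac{\ell\big(t,x(s),v(s)(E+e\otimes\nabla\rho(t))\big)}{1+e\cdot\nabla\rho(t)}\,ds,\qquad \partial_et=-\rho(t)\big(E+e\otimes\nabla\rho(t)\big)^{-1}.$$

The first two $e$-derivatives of $t$ are $O(\rho(t))$, so those of $\nabla\rho(t)$ are bounded. Hence $e\mapsto I(x\circ T_e)$ has a Lipschitzian gradient, and

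$$\operatorname{avg}I(x\circ T_{\sigma e})\le I(x)+C\sigma^2.$$

By (b),

$$I'(x\circ T_{\sigma e}-x)\le I(x\circ T_{\sigma e})-I(x)+C\sigma^2.$$

Averaging this gives (9).

Inequality (10) follows from

$$x_\sigma(t)-x(t)=\sigma\rho(t)\int_0^1\operatorname{avg}\big(v(T_{\tau\sigma e}t)-w\big)e\,d\tau.$$

Finally, insert $\varphi=y_\sigma$ in (5) and use (7) - (9). This gives (11) ∎

We now fix a multiplier and mollify it. Let $\bar\mu=a\,dt+\bar\mu^s$ be the Lebesgue decomposition of the projection of $\mu$ to $\Omega$. Let $\theta$ be a mollifier in the unit ball that is the fourth power of a smooth nonnegative function. Then $|\nabla\theta|\le C\theta^{3/4}$. Put $\theta_\varepsilon=\varepsilon^{-m}\theta(\cdot/\varepsilon)$ and $B=F_w[\cdot]$. For $s$ in a compact set $Q\subset\Omega$ and small $\varepsilon$ define

$$(a_\varepsilon,P_\varepsilon,N_\varepsilon)(s)=\int_\Sigma\theta_\varepsilon(s-t)\,(1,F_w,F_\xi)\,d\mu(t,w),$$

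$$R_\varepsilon=\theta_\varepsilon*\ell_\xi[\cdot]-\operatorname{div}\big(\theta_\varepsilon*\ell_w[\cdot]\big),\qquad\Lambda_\varepsilon=\sum_i\theta_\varepsilon*\big(f_{i,\xi}[\cdot]\lambda_i\big).$$

Equation (5) gives

$$\operatorname{div}P_\varepsilon=N_\varepsilon+R_\varepsilon-\Lambda_\varepsilon.\tag{12}$$

By Lebesgue's differentiation theorem, $a_\varepsilon\to a$ and $\varepsilon\nabla a_\varepsilon\to0$ almost everywhere. We also need

$$Z_\varepsilon=\operatorname{div}P_\varepsilon-B\nabla a_\varepsilon,\qquad\Delta=1+\frac{|v(s)-w|}\varepsilon,\qquad E_\varepsilon(s)=\varepsilon^{-m}\int_{|t-s|<\varepsilon}\Delta^2\,d\mu(t,w).$$

Note that $a_\varepsilon\le CE_\varepsilon$.

**Assertion 3:** *Almost everywhere on $Q$,*

$$|P_\varepsilon-a_\varepsilon B|+|N_\varepsilon-a_\varepsilon F_\xi[\cdot]|+a_\varepsilon|F[\cdot]|\le C\varepsilon(a_\varepsilon E_\varepsilon)^{1/2},\tag{13}$$

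$$|Z_\varepsilon|\le C(a_\varepsilon E_\varepsilon)^{1/2},\qquad\varepsilon|\nabla a_\varepsilon|\le Ca_\varepsilon^{3/4}E_\varepsilon^{1/4},\tag{14}$$

$$|Z_\varepsilon(s)|\le C\varepsilon^{-m}\int_{|t-s|<\varepsilon}\Delta\,d\mu,\qquad|R_\varepsilon(s)|\le C\big(1+W_\varepsilon(s,v(s))\big).\tag{15}$$

*Moreover,*

$$\int_Q\big(E_\varepsilon+a_\varepsilon|R_\varepsilon|^2\big)\,ds\le C_Q.\tag{16}$$

**Proof:** If $(t,w)\in\Sigma$ and $|t-s|<\varepsilon$, the values of $F$, $F_w$ and $F_\xi$ at $(t,x(t),w)$ and at $[s]$ differ by at most $C\varepsilon\Delta$. Also

$$Z_\varepsilon(s)=\int\big(F_w-B(s)\big)\nabla\theta_\varepsilon(s-t)\,d\mu.$$

So Hölder's inequality and $|\nabla\theta|\le C\theta^{3/4}$ give (13), (14) and the first part of (15).

Since $\int\nabla\theta_\varepsilon=0$, we may subtract the constant $\ell_w(s,x(s),w)$ from $\ell_w[\cdot]$ in $R_\varepsilon(s)$. Thus $|R_\varepsilon(s)|\le C(1+W_\varepsilon(s,w))$ for all $w$ in a fixed bounded set. This gives the second part of (15). It also gives

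$$a_\varepsilon(s)|R_\varepsilon(s)|^2\le C\int\theta_\varepsilon(s-t)\big(1+W_{2\varepsilon}(t,w)^2\big)\,d\mu.$$

Let $Q'\subset\Omega$ be a compact neighbourhood of $Q$. By Fubini's theorem, the left side of (16) is at most $C\int_{t\in Q'}(1+W_{2\varepsilon}^2)\,d\mu$. For $t\in Q'$ we have $W_{2\varepsilon}\le C_QD_\sigma$ with $\sigma=2\varepsilon/\min_{Q'}\rho$. So (16) follows from (11) ∎

Call $\varphi\in\mathrm{Lip}_0$ *outward* if $f_{i,\xi}[\cdot]\cdot\varphi\le0$ on $\Gamma_i$ for all $i$. The next assertion says that the part of the multiplier above a level $M$ solves a similar equation. Its source is of size $M$, however large the multiplier is.

**Assertion 4:** *Let $M\ge1$, let $\varphi$ be outward with support in $Q$, and put $O_\varepsilon=\{s\in Q\mid a_\varepsilon(s)>M\}$. Then, as $\varepsilon\to0$,*

$$\int(a_\varepsilon-M)^+A\varphi\,ds\le\int_{O_\varepsilon}\Big(\frac{M|Z_\varepsilon|}{a_\varepsilon}+|R_\varepsilon|+CM\Big)|\varphi|\,ds+o(1).\tag{17}$$

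**Proof:** Put $B_\varepsilon=P_\varepsilon/a_\varepsilon$ where $a_\varepsilon>0$. The field $V_\varepsilon=(a_\varepsilon-M)^+B_\varepsilon$, taken as zero where $a_\varepsilon\le M$, is Lipschitzian near $Q$. Its divergence equals $\operatorname{div}P_\varepsilon-M\operatorname{div}B_\varepsilon$ on $O_\varepsilon$ and vanishes a.e. on $Q\setminus O_\varepsilon$. By (12),

$$\int V_\varepsilon:\nabla\varphi+\int_{O_\varepsilon}N_\varepsilon\cdot\varphi=\int_{O_\varepsilon}\big(M\operatorname{div}B_\varepsilon-R_\varepsilon+\Lambda_\varepsilon\big)\cdot\varphi.$$

By (13) and (16), the left side equals

$$\int(a_\varepsilon-M)^+A\varphi+M\int_{O_\varepsilon}F_\xi[\cdot]\cdot\varphi+o(1).$$

For $t\in\Gamma_i$ and $|s-t|<\varepsilon$ we have $f_{i,\xi}[t]\cdot\varphi(s)\le O(\varepsilon)$. Hence the term with $\Lambda_\varepsilon$ is bounded above by $o(1)$.

It remains to treat

$$\operatorname{div}B_\varepsilon=\frac{Z_\varepsilon}{a_\varepsilon}+(B-B_\varepsilon)\frac{\nabla a_\varepsilon}{a_\varepsilon}.$$

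Let $\eta_\varepsilon=\varepsilon|\nabla a_\varepsilon|/a_\varepsilon$ on $O_\varepsilon$ and $\eta_\varepsilon=0$ elsewhere. Then $\eta_\varepsilon\to0$ a.e., and $\eta_\varepsilon^4\le CE_\varepsilon$ by (14). Hence $\eta_\varepsilon\to0$ in $L^2(Q)$. By (13), the last term in $\operatorname{div}B_\varepsilon$ is at most $C\eta_\varepsilon E_\varepsilon^{1/2}$ on $O_\varepsilon$. Its integral therefore tends to zero ∎

## 4. Statement of the regularity theorem and of the maximum principle

The first theorem does not require $x$ to be optimal.

**Theorem 1:** *Let $x$ be admissible and let* (a) - (c) *hold. There is a $q>1$ such that every multiplier $(\mu,\lambda)$ has the form*

$$\mu=a(t)\,dt\otimes\delta_{v(t)}\qquad\text{with}\qquad a\in L^q(\Omega),\quad a\ge0,\quad aF[\cdot]=0.$$

*Two multipliers with the same $\lambda$ coincide.*

**Proof:** *Step 1. There is no singular part.* The function $\varphi=-\chi_jz$ is outward. By (c),

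$$A\varphi\ge\omega_j+\chi_jF[\cdot],\qquad\text{where }\omega_j=\delta\chi_j-C\rho|\nabla\chi_j|.$$

The term with $F[\cdot]$ contributes $o(1)$ to (17), by (13) and (16). By (14), (16) and the Cauchy - Schwarz inequality, the right side of (17) is at most

$$C_Q\big(M|O_\varepsilon|\big)^{1/2}+CM|O_\varepsilon|+o(1).$$

Now let $\varepsilon\to0$. We have $\limsup|O_\varepsilon|\le|\{a\ge M\}|$. The functions $(a_\varepsilon-M)^+=a_\varepsilon-\min(a_\varepsilon,M)$ converge, as measures, to $\bar\mu^s+(a-M)^+dt$.

Next let $M\to\infty$. Since $a$ is integrable, $M|\{a\ge M\}|\to0$, and we obtain $\int\omega_j\,d\bar\mu^s\le0$. Letting $j\to\infty$ and using (4), we find $\bar\mu^s=0$.

Hence $a_\varepsilon\to a$ in $L^1_{\rm loc}$. For Lipschitzian $\Psi$ with compact support in $\Omega\times\mathbf R^{n\times m}$, (16) gives

$$\int\Psi\,d\mu=\int a_\varepsilon(s)\Psi(s,v(s))\,ds+O(\varepsilon).$$

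So $\mu=a\,dt\otimes\delta_{v(t)}$. Since $\mu$ is carried by $\Sigma$, we have $aF[\cdot]=0$. From now on $W_\varepsilon$ and $D_\sigma$ are evaluated at $(t,v(t))$.

*Step 2. The limit of* (17). Let $M$ and $\varphi$ be as in Assertion 4. We claim that

$$\int(a-M)^+A\varphi\le CM\liminf_{\varepsilon\to0}\int_{\{a\ge M\}}(1+W_\varepsilon)|\varphi|.\tag{18}$$

The measure of $O_\varepsilon\setminus\{a\ge M\}$ tends to zero, and $\int_{O_\varepsilon}|R_\varepsilon|^2\le C_Q$. So by (15) the terms $|R_\varepsilon|$ and $CM$ in (17) have the required bound.

For the remaining term put

$$k_\varepsilon=\frac{M|\varphi|}{a_\varepsilon}1_{O_\varepsilon},\qquad k=\frac{M|\varphi|}a1_{\{a\ge M\}}.$$

These functions are uniformly bounded, and $(k_\varepsilon-k)^+\to0$ a.e. By (15),

$$\int k_\varepsilon|Z_\varepsilon|\le C\int a(t)\operatorname*{avg}_{|s-t|<\varepsilon}\big(k_\varepsilon(s)\Delta\big)\,dt,\qquad\Delta=1+\frac{|v(s)-v(t)|}\varepsilon.$$

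We replace $k_\varepsilon(s)$ by $k(t)$. By (16), the error is at most

$$C_Q\Big(\int a(t)\operatorname*{avg}_{|s-t|<\varepsilon}\big((k_\varepsilon(s)-k(t))^+\big)^2dt\Big)^{1/2}.$$

This tends to zero, because the mean value is bounded and tends to zero in $L^1(dt)$. What remains is at most $C\int ak(1+W_\varepsilon)$. This proves (18).

*Step 3. A reverse inequality.* To compare different scales we take logarithmic means,

$$\langle G_\sigma\rangle_j=\frac1j\int_{\exp(-2j)}^{\exp(-j)}G_\sigma\,\frac{d\sigma}\sigma.$$

By (11), the $D_\sigma$ are bounded in $L^2(a\,dt)$. So along a subsequence $\langle D_\sigma\rangle_j$ converges weakly in this space to some $D\ge0$.

Replacing $\sigma$ by $\tau\sigma$ changes the mean by $O(|\log\tau|/j)$ in norm. Hence $\langle\int_0^1D_{\tau\sigma}d\tau\rangle_j$ also converges weakly to $D$.

Similarly, $\rho(t)W_\varepsilon(t)=D_{\varepsilon/\rho(t)}(t)$, and $|\log\rho|\le C_Q$ on $Q$. So on $Q$ the difference of $\langle\rho W_\varepsilon\rangle_j$ and $\langle D_\sigma\rangle_j$ is dominated by $1/j$ times the integral of $D_\sigma\,d\sigma/\sigma$ over two intervals of bounded logarithmic length. It therefore tends to zero in norm.

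A lower limit does not exceed a limit of means. Thus (18) yields

$$\int(a-M)^+A\varphi\le CM\int_{\{a\ge M\}}(1+D)\frac{|\varphi|}\rho.\tag{19}$$

The constant does not depend on $Q$. By (4), inequality (19) holds for all outward $\varphi\in\mathrm{Lip}_0$.

Take $\varphi=y_\sigma-Lz$ with a large constant $L$ that is independent of $\sigma$. By (8) and (c), $\varphi$ is outward. By (7) and (c), $A\varphi\ge c(1+D_\sigma^2)$ a.e. on $\{a>0\}$. With (10) we obtain

$$\int(a-M)^+(1+D_\sigma^2)\le CM\int_{\{a\ge M\}}(1+D)\Big(1+\int_0^1D_{\tau\sigma}\,d\tau\Big).$$

Take logarithmic means and let $j\to\infty$. On the left use Jensen's inequality and weak lower semicontinuity, and on the right use weak convergence. For the measure $\nu=(1+D^2)\,dt$ on $\{a>0\}$ the result is

$$\Phi(M):=\int(a-M)^+d\nu\le C_0M\,\nu(\{a\ge M\})\qquad(M\ge1).\tag{20}$$

Here $C_0$ does not depend on the multiplier, and $\Phi(1)<\infty$.

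The function $\Phi$ is convex, with $\Phi'(M)=-\nu(\{a\ge M\})$ a.e. So (20) gives $\Phi(M)\le\Phi(1)M^{-1/C_0}$. For $1<q<1+1/C_0$ we conclude that

$$\int_\Omega a^q\,dt=q(q-1)\int_0^\infty M^{q-2}\int_\Omega(a-M)^+dt\,dM<\infty.$$

*Step 4. Uniqueness.* Let $a'$ and $a''$ be the densities of two multipliers with the same $\lambda$. We use the notation of Section 3 for the multiplier with density $a=(a'+a'')/2$. The difference $\gamma=a'-a''$ satisfies

$$|\gamma|\le2a,\qquad\operatorname{div}(\gamma B)=\gamma F_\xi[\cdot].$$

Put

$$\gamma_\varepsilon=\theta_\varepsilon*\gamma,\qquad Y_\varepsilon=\theta_\varepsilon*(\gamma B),\qquad\pi_\varepsilon=\frac{\gamma_\varepsilon}{1+a_\varepsilon}.$$

Since $|\gamma|\le2a$, the proofs of (13) and (14) give the same bounds for $Y_\varepsilon-\gamma_\varepsilon B$, $\operatorname{div}Y_\varepsilon-B\nabla\gamma_\varepsilon$ and $\varepsilon\nabla\gamma_\varepsilon$ as for $P_\varepsilon-a_\varepsilon B$, $Z_\varepsilon$ and $\varepsilon\nabla a_\varepsilon$. We write

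$$Y_\varepsilon\nabla\pi_\varepsilon=\pi_\varepsilon\big(B\nabla\gamma_\varepsilon-\pi_\varepsilon B\nabla a_\varepsilon\big)+(Y_\varepsilon-\gamma_\varepsilon B)\nabla\pi_\varepsilon.\tag{21}$$

The first bracket is bounded in $L^1(Q)$. For $B\nabla\gamma_\varepsilon$ this follows from $\operatorname{div}Y_\varepsilon=\theta_\varepsilon*(\gamma F_\xi[\cdot])$. For the other term use (16), together with

$$B\nabla a_\varepsilon=N_\varepsilon+R_\varepsilon-\Lambda_\varepsilon-Z_\varepsilon,\qquad|\pi_\varepsilon|\le\min(2,a_\varepsilon^{1/2}).$$

The last term of (21) tends to zero in $L^1(Q)$. To see this, let $\eta=\varepsilon|\nabla\pi_\varepsilon|$. Then $a_\varepsilon\eta^4\le CE_\varepsilon$, while

$$\int_Qa_\varepsilon\eta\le C\int_Q\varepsilon\big(|\nabla\gamma_\varepsilon|+|\nabla a_\varepsilon|\big)\to0.$$

By interpolation $\int_Qa_\varepsilon\eta^2\to0$. The term in question is at most $C\eta(a_\varepsilon E_\varepsilon)^{1/2}$, so (16) applies.

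Let $\beta\in C^1(\mathbf R)$, and let $\varphi\in\mathrm{Lip}_0$ have support in $Q$. Test the equation for $Y_\varepsilon$ with $\beta(\pi_\varepsilon)\varphi$ and let $\varepsilon\to0$. By (21),

$$\Big|\int\beta\Big(\frac\gamma{1+a}\Big)\gamma\,A\varphi\Big|\le C_Q\sup|\varphi|\,\sup_\tau|\tau\beta'(\tau)|.$$

With logarithmic cut-offs we can let $\beta$ tend boundedly to the sign function while $\sup|\tau\beta'(\tau)|\to0$. Thus $\int|\gamma|A\varphi=0$, and by (4) this holds for all $\varphi\in\mathrm{Lip}_0$. Finally, $A(-z)\ge\delta$ where $\gamma\ne0$. Hence $\gamma=0$ ∎

**Theorem 2** (Maximum principle): *Let $(x,u)$ be a strong local minimum of* (P)*, and let* (a) - (c) *hold. Then there are $q>1$, a costate $p\in L^q(\Omega;\mathbf R^{n\times m})$ and finite nonnegative measures $\lambda_i$ on $\Gamma_i$ such that* (2) *holds in the sense of distributions and* (3) *holds almost everywhere. No other integrable function $p$ satisfies* (2) *and* (3) *with the same $\lambda_i$.*

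**Proof:** The state $x$ is a local minimizer of (R). Also $r(t,x,u)=\ell[t]$ a.e., since otherwise a measurable selection would give a cheaper control with the same state. Take $(a,\lambda)$ from Assertion 1 and Theorem 1, and put

$$p=\ell_w[\cdot]+aF_w[\cdot]\in L^q.\tag{22}$$

If $F(t,x(t),w)\le0$, then convexity in $w$ and $aF[\cdot]=0$ give

$$p:w-\ell(t,x,w)\le p:v-\ell[t].$$

This implies (3).

For almost every $t$, the function

$$\xi\mapsto r(t,\xi,u(t))-(\ell+a(t)F)\big(t,\xi,g(t,\xi,u(t))\big)$$

is nonnegative and vanishes at $\xi=x(t)$. Its derivative there is zero, which means that

$$h_\xi(t,x,u,p)=-\ell_\xi[t]-a(t)F_\xi[t].\tag{23}$$

So (5) becomes (2).

Conversely, let $p\in L^1$ satisfy (2) and (3). By (a), $|F_w|$ is bounded away from zero on $\Sigma$. So (3) and the finite-dimensional multiplier rule give the representation (22), with $0\le a\in L^1$ and $aF[\cdot]=0$. Then (23) holds again.

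By mollification and (4), the weak form of (2) extends to all $\varphi\in\mathrm{Lip}_0$. Hence $(a\,dt\otimes\delta_v,\lambda)$ is a multiplier, and Theorem 1 gives uniqueness ∎

**Remark 1:** Suppose in addition that there are no state restrictions and that $\ell$ and $F$ are convex in $(\xi,w)$. Choose $S_0$ with $\operatorname{div}S_0=\ell[\cdot]$, and put

$$S(t,\xi)=S_0(t)+p(t)^{\mathsf T}(\xi-x(t)).$$

Then

$$\operatorname{div}_tS=\ell[t]+(\ell_\xi[t]+aF_\xi[t])\cdot(\xi-x)-p:v.$$

By convexity, $\operatorname{div}_tS+H(t,\xi,\nabla_\xi S)\le0$ for almost all $t$ and all $\xi$, with equality at $\xi=x(t)$. Moreover, $\int\operatorname{div}[S(t,\tilde x(t))]\,dt=J(x,u)$ for every admissible state $\tilde x$. So for these problems the generalized maximum principle of [13] is also necessary, once $\nabla_\xi S$ and $\operatorname{div}_tS$ are allowed to lie in $L^q$.

The next result concerns the transport of $n$ commodities with a joint cost, where $\partial\Omega$ is a free reservoir. It is a vector-valued counterpart, for regular sources, of the theorems on the transport density in [4, 8].

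**Corollary:** *Let $F=F(t,w)\in C^{1,1}$ be strongly convex in $w$, uniformly on bounded sets. Suppose that $F(t,0)<0$ on $\overline\Omega$ and that the sets $K(t)=\{F(t,\cdot)\le0\}$ are uniformly bounded there. Let $H_0(t,\cdot)$ be the support function of $K(t)$, and let $f\in C^{1,1}(\mathbf R^m;\mathbf R^n)$. Among all finite $\mathbf R^{n\times m}$-valued measures $P$ on $\Omega$ with $-\operatorname{div}P=f$, the cost*

$$\int_\Omega H_0\Big(t,\frac{dP}{d|P|}\Big)\,d|P|$$

*has exactly one minimizer. This minimizer has a density in $L^q(\Omega)$ for some $q>1$.*

**Proof:** By the Arzelà - Ascoli theorem and convexity, some $x\in\mathrm{Lip}_0$ maximizes $\int f\cdot x$ subject to $\nabla x\in K(t)$. This is problem (R) with $\ell=-f\cdot\xi$, and (c) holds with $z=-x$. Assertion 1 and Theorem 1 give a feasible flow $p=aF_w[\cdot]\in L^q$. Its cost is $\int p:\nabla x=\int f\cdot x$.

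Let $P$ be any feasible measure. Let $w(t)\in\partial K(t)$ be the point at which $H_0(t,dP/d|P|)$ is attained. Then $P=F_w(t,w(t))\,\bar\mu$ for a finite measure $\bar\mu\ge0$, and the cost is $\int w:dP$. By (4),

$$\int\nabla\psi:dP=\int f\cdot\psi\qquad\text{for }\psi\in C^1(\Omega)\cap\mathrm{Lip}_0.$$

So (7) shows that the cost is at least $\int f\cdot x_\sigma-O(\sigma^2)$, which tends to $\int f\cdot x$. Thus $p$ is optimal.

If $P$ is optimal too, then $\int w:dP=\int f\cdot x$. Hence $\bar\mu\otimes\delta_{w(t)}$ is a multiplier, and Theorem 1 gives $P=p\,dt$ ∎

## 5. Examples on the role of the assumptions

In all examples $g(t,\xi,u)=u$, and there are no state restrictions. In the first two we fix functions $\phi,\chi\in C_c^\infty(-1,1)$ with $\phi\ge0$, $\phi\not\equiv0$ and $\chi=1$ near $0$.

**Example 1** (A polytope as control set): Let $k\ge2$, $m=2$ and $n=k+3$. We construct a problem with $b=0$, a polytope $U$ having $0$ in its interior, and a linear cost of class $C^k$. It has a smooth optimal state for which no integrable costate exists.

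Let $\omega\in C_c^\infty(\mathbf R)$ satisfy $0\le\omega\le1$ and $\{\omega=1\}=[-1,1]$. Add to $\omega$ a small smooth function, supported on a long distant interval, that cancels its moments of order less than $n$. Integrating $n$ times, we obtain $\vartheta\in C_c^\infty(\mathbf R)$ with $\vartheta^{(n)}\le1$, where equality holds exactly on $[-1,1]$. Put

$$x^j=\sum_{i=0}^{j-1}\vartheta^{(n-1-i)}(t_1)\,\omega^{(i)}(t_2),\qquad L_jw=w^j_1-w^{j-1}_2\qquad(1\le j\le n),$$

with $w^0_2=0$. Then $L_j\nabla x=\vartheta^{(n)}(t_1)\omega(t_2)\le1$, with equality exactly on $[-1,1]^2$. Let $\Omega$ be a disc containing the support of $x$. For $R>\max|\nabla x|$ let

$$U=\{w\mid L_jw\le1,\ |w^j_\alpha|\le R\text{ for all }j,\alpha\}.$$

Define the singular measure $\alpha_1=\phi(t_1)\delta_0(t_2)$. Put $\alpha_{n+1}=0$ and

$$\alpha_j=\phi^{(j-1)}(t_1)\,\chi(t_2)\,\frac{t_2^{\,j-2}}{(j-2)!}\,1_{\{t_2>0\}}+\Theta(t)\qquad(2\le j\le n).$$

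Here $\Theta\in C_c^\infty((-1,1)^2)$ is chosen so large that all $\alpha_j\ge0$. The distributions $f^j=\partial_2\alpha_{j+1}-\partial_1\alpha_j$ are smooth functions for $j<n$, and $f^n\in C^k$. Let $r=-f(t)\cdot\xi$.

For admissible $\tilde x$,

$$\int f\cdot\tilde x=\sum_j\int L_j\nabla\tilde x\,d\alpha_j\le\sum_j\alpha_j(\Omega),$$

with equality for $\tilde x=x$. So $x$ is optimal.

Suppose that $p\in L^1_{\rm loc}$ satisfies (2) and (3), with the cost multiplied by some $\lambda_0\ge0$. By (3), $p=\sum\beta_jL_j$ with integrable functions $\beta_j$ that vanish outside $[-1,1]^2$. By (2), the compactly supported measures $\gamma_j=\beta_j-\lambda_0\alpha_j$ satisfy

$$\partial_1\gamma_j=\partial_2\gamma_{j+1},\qquad\gamma_{n+1}=0.$$

Descending from $j=n$, we see that all $\gamma_j$ vanish. Since $\alpha_1$ is singular, $\lambda_0=0$, and then $p=0$. So even the abnormal form of the principle fails.

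**Example 2** (A cost that is only measurable in $t$): Let $m=2$, $n=1$, $\Omega=\{|t|<4\}$ and $b=0$, and let $U$ be the unit disc. Put

$$r=-V(t)\cdot u,\qquad V=\big(-\phi(t_1)\chi'(t_2),\ \phi'(t_1)\chi(t_2)\big)\,1_{\{t_2>0\}}.$$

Integration by parts gives $J=-\int\phi(t_1)\,\partial_1x(t_1,0)\,dt_1$. With $e_1=(1,0)$, the state

$$x=\tfrac12(2-|t-e_1|)^+-\tfrac12(2-|t+e_1|)^+$$

is optimal, and $|\nabla x|<1$ a.e. So (3) forces $p=-V$. But $\operatorname{div}V\ne0$, and (2) fails.

**Example 3** (No Slater condition): Let $\Omega=(-1,1)^2$, $n=1$, $\ell=0$ and $F=|w|^2-1$. Take $x=t_1(1-t_2^2/4)$, with its own boundary values. Arc length on $\{t_2=0\}$, paired with $w=e_1$, is a singular multiplier. So (c) cannot be dropped from Theorem 1.

**Example 4** (The exponent): Let $m\ge2$, $n=1$, $\Omega=\{0<|t|<2\}$, $b=0$ and $r=-\xi$, and let $U$ be the unit ball. The optimal state is $\min(|t|,2-|t|)$. Its unique integrable costate is

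$$p=\frac{(|t|^{-m}-1)\,t}m,$$

which does not belong to $L^{m/(m-1)}$. So no single exponent $q>1$ serves for all problems covered by Theorem 2.

**Remark 2:** Example 1 shows that the condition on the shape of $g(t,\xi,U)$ in (a) cannot be omitted. We do not know whether a smooth boundary alone, without strong convexity, would suffice.

## REFERENCES

[1] BECK, L., BULÍČEK, M., MÁLEK, J., and E. SÜLI: *On the existence of integrable solutions to nonlinear elliptic systems and variational problems with linear growth*. Arch. Ration. Mech. Anal. **225** (2017), 717 - 769.

[2] BOUCHITTÉ, G., and I. FRAGALÀ: *A duality theory for non-convex problems in the calculus of variations*. arXiv:1607.02878.

[3] BREZIS, H.: *Multiplicateur de Lagrange en torsion élasto-plastique*. Arch. Ration. Mech. Anal. **49** (1972), 32 - 40.

[4] DE PASCALE, L., EVANS, L. C., and A. PRATELLI: *Integral estimates for transport densities*. Bull. London Math. Soc. **36** (2004), 383 - 395.

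[5] DIPERNA, R. J., and P.-L. LIONS: *Ordinary differential equations, transport theory and Sobolev spaces*. Invent. Math. **98** (1989), 511 - 547.

[6] EVANS, L. C., and W. GANGBO: *Differential equations methods for the Monge-Kantorovich mass transfer problem*. Mem. Amer. Math. Soc. **137** (1999), no. 653.

[7] EVANS, L. C., and D. GOMES: *Effective Hamiltonians and averaging for Hamiltonian dynamics* I. Arch. Ration. Mech. Anal. **157** (2001), 1 - 33.

[8] FELDMAN, M., and R. J. McCANN: *Uniqueness and transport density in Monge's mass transportation problem*. Calc. Var. Partial Differential Equations **15** (2002), 81 - 113.

[9] GEHRING, F. W.: *The $L^p$-integrability of the partial derivatives of a quasiconformal mapping*. Acta Math. **130** (1973), 265 - 277.

[10] KLÖTZLER, R.: *On a general conception of duality in optimal control*. Lect. Notes Math. **703** (1979), 189 - 196.

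[11] KLÖTZLER, R., and S. PICKENHAIN: *Pontryagin's maximum principle for multidimensional control problems*. Internat. Ser. Numer. Math. **111** (1993), 21 - 30.

[12] KORDA, M., and R. RIOS-ZERTUCHE: *The gap between a variational problem and its occupation measure relaxation*. arXiv:2205.14132.

[13] PICKENHAIN, S., and K. TAMMER: *Sufficient conditions for local optimality in multidimensional control problems with state restrictions*. Z. Anal. Anwendungen **10** (1991), 397 - 405.

[14] PICKENHAIN, S., and M. WAGNER: *Pontryagin principle for state-constrained control problems governed by a first-order PDE system*. J. Optim. Theory Appl. **107** (2000), 297 - 330.

[15] RODRIGUES, J. F., and L. SANTOS: *Variational and quasi-variational inequalities with gradient type constraints*. In: Topics in Applied Analysis and Optimisation. Cham: Springer 2019, 319 - 361.

[16] STEIN, E. M.: *Singular Integrals and Differentiability Properties of Functions*. Princeton: Princeton Univ. Press 1970.

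[17] WAGNER, M.: *Pontryagin's maximum principle for multidimensional control problems in image processing*. J. Optim. Theory Appl. **140** (2009), 543 - 576.
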